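\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Exact multivariable quantum eigenvalue transformation for commuting Hermitian matrices with logarithmically many ancilla qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how many ancilla qubits are needed to apply a polynomial exactly to $n$ commuting block-encoded Hermitian matrices. Every polynomial of modulus less than one on $[-1,1]^n$ has an exact block-encoding with normalization one and at most $3\log_2n+9$ additional ancilla qubits, whatever its degree. Conversely, the monomial $x_1\cdots x_n$ already needs $\log_2(n+2)-1$ ancilla qubits in total, at any normalization and with any number of queries. Both bounds concern unitary circuits whose fixed gates are arbitrary unitaries on the ancillas. They also give the answer $\Theta(\log n)$ for multivariable quantum signal processing of commuting unitaries. The construction uses finitely many queries, but we prove no useful bound on their number. For a fixed number $n$ of commuting unitaries and degree-$d$ polynomials with modulus bounded away from one, a second construction uses constantly many ancilla qubits and $\mathcal O(d^{n+\eta})$ queries for any fixed $\eta>0$. In that setting $\Omega(d^n)$ queries are necessary.
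\end{abstract}

\tableofcontents

\section{Introduction}

Many quantum algorithms for scientific computing apply a polynomial to a matrix. For one Hermitian or unitary matrix, quantum signal processing (QSP) and its relatives solve this problem completely~\cite{LC17,GSLW19,MW24}. Every polynomial bounded by one can be implemented exactly, and the number of ancilla qubits does not depend on the polynomial. An algorithm designer therefore only needs to find a bounded polynomial.

Rossi and Chuang~\cite{RC22} began the search for such a completeness theorem in several variables. Their single-qubit protocol turned out to be incomplete~\cite{NKK+23,LW24}. The general constructions of~\cite{BSS23,JWYZ26} combine many terms with the help of an index register, which has order $n\log d$ qubits for $n$ variables and degree $d$. Jiang and An~\cite{JA26} made the ancilla count a main concern of their contour-integral and Fourier transform algorithms. Their coherent algorithms use a number of ancilla qubits that is roughly quadratic in $n$ and grows with the precision. They reach $\mathcal O(\log n)$ ancilla qubits by classical sampling, which returns an estimate of an expectation value and no longer prepares the transformed state.

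In this work we show that, for commuting Hermitian or unitary matrices, $\mathcal O(\log n)$ ancilla qubits suffice for a coherent and exact transformation by every strictly bounded polynomial. We also show that this order cannot be improved.

\subsection{Problem statement}

Let $\bs H=(H_1,\ldots,H_n)$ be pairwise commuting $m\times m$ Hermitian matrices. We are given a $(1,a,0)$-block-encoding $U_j$ of each $H_j$, with $a\ge1$. That is, $U_j$ is a unitary on $\C^{2^a}\otimes\C^m$ and
\[
\iota^\dagger U_j\iota=H_j,\qquad \iota=\ket{0^a}\otimes I_m .
\]
The $U_j$ share their ancilla register and need not commute. Other normalizations are absorbed by rescaling the variables. We write $\Pi=\iota\iota^\dagger$.

\begin{definition}[Circuit]\label{def:circuit}
A circuit with $r$ additional ancilla qubits acts on $\C^{2^r}\otimes\C^{2^a}\otimes\C^m$. It is a finite product of gates and queries. A gate is a fixed unitary on the first two factors. A query applies some $U_j$ or $U_j^\dagger$, controlled on a set of basis states of the first factor.
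\end{definition}

As in QSP, there are no measurements or resets, and only the queries touch the system register. One more qubit suffices to give every query a single control qubit.

\begin{definition}[Exact eigenvalue transformation]\label{def:problem}
A circuit $C$ implements $f\in\C[x_1,\ldots,x_n]$ if
\[
(\bra{0^{r+a}}\otimes I_m)\,C\,(\ket{0^{r+a}}\otimes I_m)=f(\bs H)
\]
for every $m$, every $\bs H$ and every choice of the block-encodings.
\end{definition}

We also consider the \emph{unitary model}, which is the setting of multivariable QSP. Here $a=0$, and the oracles are commuting unitaries $Z_1,\ldots,Z_n$. The target is a trigonometric polynomial $f(\bs\theta)=\sum_{\bs k}c_{\bs k}\ee^{\ii\bs k\cdot\bs\theta}$, and the block must equal $f(\bs Z)=\sum_{\bs k}c_{\bs k}Z_1^{k_1}\cdots Z_n^{k_n}$.

\subsection{Main results}

\subsubsection{Ancilla complexity}

\begin{result}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{res:main}
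Every polynomial $f$ with $|f|<1$ on $[-1,1]^n$ is implemented by a circuit with $r\le3\log_2n+9$. Every circuit that implements a nonzero multiple of $x_1\cdots x_n$ has $r+a\ge\log_2(n+2)-1$.
\end{result}

The hypothesis on $f$ is essentially the weakest possible. Unitarity forces $|f|\le1$, and some quadratics with $\max|f|=1$ have no exact circuit of any size~\cite[Theorem~4]{WZD+26}.

The difficulty lies in the unwanted part of the output. On scalar inputs, the other entries in the first column of a circuit express $1-|f|^2$ as a sum of fewer than $2^{r+a+1}$ real squares. Logarithmically many qubits therefore require a number of squares that is polynomial in $n$. Pfister's classical bound for Hilbert's seventeenth problem~\cite{Pfi67} is $2^n$, and it allows denominators, which a finite circuit cannot produce.

We first construct representations with $\mathcal O(n^3)$ weighted squares, no denominators, and controlled degree in one chosen variable. The degree control allows a recursion in which a normalized vector of polynomials is assembled from simpler normalized vectors. After each step, exact amplitude amplification removes all garbage. Every level of the recursion can then use the same ancilla qubits.

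\subsubsection{Application to commuting unitaries}

\begin{result}[Informal version of Theorems~\ref{thm:unitary} and~\ref{thm:efficient}]
In the unitary model, $\Theta(\log n)$ ancilla qubits are necessary and sufficient to implement all trigonometric polynomials with $|f|<1$. For fixed $n$ and fixed $\delta,\eta>0$, those of degree at most $d$ with $|f|\le1-\delta$ can be implemented with $\mathcal O(1)$ ancilla qubits and $\mathcal O(d^{n+\eta})$ queries. With $\mathcal O(1)$ ancilla qubits, almost all of them require $\Omega(d^n)$ queries.
\end{result}

\subsection{Related works}

The closest work is that of Wang, Zhuang, Dou, Chen and Guo~\cite{WZD+26}. They prove that $f$ has an exact circuit if and only if $1-|f|^2$ is a weighted sum of squares, and they compile such a certificate using oblivious amplitude amplification. We use the same kind of certificate and the same amplification principle. Their concern is the query count, which they show to be $\Theta(nd)$ for total degree $d\ge3$ at normalization $2\max|f|$. Their general synthesis uses a Fourier grid whose size grows with the degree.

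For commuting unitaries, Jing, Wang, Yu and Zhang~\cite{JWYZ26} obtain optimal query counts with about $(n-1)\log_2d$ qubits, normalizing by the $1$-norm of the coefficients. Low~\cite{Low26} and Shen et al.~\cite{SWY+26} treat noncommuting inputs. Laneve~\cite{Lan25} relates the smallest workspace of a multivariable protocol to a rank minimization problem. Result~\ref{res:main} determines the order of the worst-case workspace when the number of queries is unrestricted.

The compression gadget used in~\cite{JA26} multiplies $n$ block-encodings with $\log_2n+\mathcal O(1)$ additional qubits. Vasconcelos and Gily\'en~\cite{VG25} prove that logarithmically many qubits are needed for exact multiplication within a class of multiplication circuits, and they show how to uncompute block-encoding ancillas approximately. Zhang and Shao~\cite{ZS26} give further ancilla tradeoffs for block-encodings. Our lower bound allows repeated and inverse queries in any order and at any normalization. Its use of the Borsuk--Ulam theorem follows Dai, Lam and Peng~\cite{DLP80}.

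Several other ideas have classical sources. Running a subroutine on occupied memory that it later restores is the idea of catalytic computation~\cite{BCK+14}. Trading a larger constant width for a smaller exponent appears in Cleve's simulation of formulas~\cite{Cle91}. Gluing local sums of squares by a polynomial partition of unity is used by Scheiderer~\cite{Sch06}. Lemma~\ref{lem:fixed} is a quantitative relative of the differential argument for sums of powers in~\cite{FOS12}.

\subsection{Discussions}

Result~\ref{res:main} is a theorem about space. Its recursion lowers the degree in one variable while raising the degrees in the others, and we do not claim that it is efficient in queries or classical preprocessing. Some cost is unavoidable. By Proposition~\ref{prop:count}, a generic polynomial of total degree $d$ needs $\binom{n+d}{d}/\operatorname{poly}(n)$ queries when $r+a=\mathcal O(\log n)$. We do not know whether this count can be approached with logarithmic space, or whether our factor $3$ can be reduced to $1$.

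By polynomial approximation, the upper bound also applies to continuous functions at any precision, with an ancilla count independent of the precision. The lower bound concerns exact circuits only. The non-normal matrices allowed by the contour-integral algorithm of~\cite{JA26} are not covered here.

\subsection{Organization}

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:completion} constructs short sums of squares. Section~\ref{sec:algorithm} turns them into circuits and proves the lower bounds. Section~\ref{sec:unitary} treats commuting unitaries.

\section{Preliminaries}\label{sec:prelim}

\subsection{Exact uncomputation}

We call the $2^r$ basis states of the first register \emph{levels}. For a level $o$ put $E_o=\ket o\otimes\iota$. For a set $\Omega$ of levels let $\Lambda_\Omega=\sum_{o\in\Omega}\ket o\bra o\otimes I$.

A circuit $C$ is \emph{supported on $\Omega$} if $C(I-\Lambda_\Omega)=I-\Lambda_\Omega$ for all valid oracles. This is a property of the whole product: individual gates and queries may use every level. Such a circuit can be applied while the levels outside $\Omega$ carry arbitrary data. Conjugating it by a permutation of the levels moves its support to any set of the same size.

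The following lemma holds in both models. Its first half is exact oblivious amplitude amplification; see~\cite{GSLW19}.

\begin{lemma}[Exact uncomputation]\label{lem:clean}
Let $C$ be supported on $\Omega$, and let $o\in\Omega$, $\Omega'\subseteq\Omega$ and $o'\notin\Omega$. Suppose that, for a fixed integer $t\ge1$ and all valid oracles,
\[
\Lambda_{\Omega'}CE_o=\sin\Big(\frac{\pi}{8t+2}\Big)\,Y,
\]
where $Y$ is an isometry that may depend on the oracles. Then there is a circuit $S$ supported on $\Omega'\cup\{o'\}$ with $SE_{o'}=Y$. It consists of gates and $8t+2$ copies of $C$ or $C^\dagger$.
\end{lemma}

\begin{proof}
Put $\vartheta=\pi/(8t+2)$. We have $CE_o=\sin\vartheta\,Y+\cos\vartheta\,Y'$, where $Y'$ is an isometry and $\Lambda_{\Omega'}Y'=0$. In particular $(CE_o)^\dagger Y=\sin\vartheta\,I$ and $(CE_o)^\dagger Y'=\cos\vartheta\,I$. Hence $R=C(I-2E_oE_o^\dagger)C^\dagger(I-2\Lambda_{\Omega'})$ satisfies
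\[
R(\sin\varphi\,Y+\cos\varphi\,Y')=-\sin(\varphi+2\vartheta)\,Y-\cos(\varphi+2\vartheta)\,Y'
\]
for every $\varphi$. The circuit $C'=R^{2t}C$ is therefore supported on $\Omega$ and has $C'E_o=Y$ and $C'E_{o'}=E_{o'}$.

The operator $X=I-(E_{o'}-E_o)(E_{o'}-E_o)^\dagger$ is a gate, since it exchanges two basis states of the ancillas. Set
\[
S=C'XC'^\dagger=I-(E_{o'}-Y)(E_{o'}-Y)^\dagger .
\]
The right side is supported on $\Omega'\cup\{o'\}$. Since $Y^\dagger E_{o'}=0$, it maps $E_{o'}$ to $Y$.
\end{proof}

\subsection{Quadratic forms and sums of squares}

We use three classical results. All fields have characteristic zero, and all quadratic forms are nondegenerate.

\begin{lemma}[{Knebusch's norm principle~\cite[Theorem~VII.5.1]{Lam05}}]\label{lem:norm}
Let $\varphi$ be a quadratic form over $K$, and let $E/K$ be a finite field extension. If $\xi\in E^\times$ is a value of $\varphi$ over $E$, then $N_{E/K}(\xi)$ is a product of values of $\varphi$ over $K$.
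\end{lemma}

\begin{lemma}[{Cassels--Pfister~\cite[Theorem~IX.1.3]{Lam05}}]\label{lem:cp}
Let $\varphi$ be a quadratic form over $F$. A polynomial in $F[x]$ that is a value of $\varphi$ over $F(x)$ is also a value of $\varphi$ over $F[x]$.
\end{lemma}

\begin{lemma}[{Markov--Luk\'acs~\cite[Section~1.21]{Sze75}}]\label{lem:ml}
A real polynomial of degree at most $2d$ that is nonnegative on $[-1,1]$ equals $\alpha^2+(1-x^2)\beta^2$, where $\alpha,\beta$ are real polynomials with $\deg\alpha\le d$ and $\deg\beta\le d-1$.
\end{lemma}

For a polynomial or rational function $q=u+\ii v$, with $u,v$ real, the notation $|q|^2$ means $u^2+v^2$. Thus $|qq'|^2=|q|^2|q'|^2$.

\section{Polynomial completion}\label{sec:completion}

Put $\omega_0=1$ and $\omega_j=1-x_j^2$. A \emph{certificate of length $\ell$} for $f\in\R[x_1,\ldots,x_n]$ is an identity
\begin{equation}\label{eq:certificate}
f=\sum_{i=1}^{\ell}\omega_{j_i}|q_i|^2,\qquad 0\le j_i\le n,\quad q_i\in\C[x_1,\ldots,x_n].
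\end{equation}
Zero terms are allowed. Its \emph{$x_n$-degree} is the largest degree of a $q_i$ in $x_n$. Define
\[
s_n=1+2n(n+1)^2,
\]
so that $s_0=1$ and $s_n-s_{n-1}=2n(3n+1)$. This section proves the following proposition.

\begin{proposition}[Short completion]\label{prop:completion}
\leavevmode
\begin{enumerate}
\item[(a)] Every real polynomial that is strictly positive on $[-1,1]^n$ has a certificate of length $s_n$.
\item[(b)] Let $n\ge1$, and let $h\in\R[x_1,\ldots,x_n]$ have degree at most $2e$ in $x_n$. For all sufficiently small $\lambda>0$, the polynomial $1-\lambda^2h$ has a certificate of length $s_n$ and $x_n$-degree at most $e+1$.
\end{enumerate}
\end{proposition}

\subsection{Eliminating one variable}

A positive univariate polynomial is a single square $|q|^2$, but the coefficients of $q$ are algebraic functions of the data. The next lemma replaces them by rational functions. The price is a second square, multiplied by a quantity that does not involve the variable.

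Fix $d\ge1$, and let $g_{\bs c}(x)=x^{2d}+\sum_{k<2d}c_kx^k$ have roots $\zeta_1,\ldots,\zeta_{2d}$. For real $\bs c$ define the continuous functions
\[
\tau(\bs c)=\frac12\sum_k|\Im\zeta_k|,\qquad \mu(\bs c)=\min_k|\Im\zeta_k| .
\]

\begin{lemma}\label{lem:universal}
There are polynomials $P,\Delta\in\R[\bs c,T]$ with $\Delta\ne0$, and $Q_1,Q_2\in\C[\bs c,T,x]$ of degree at most $d$ in $x$, such that
\begin{equation}\label{eq:universal}
\Delta^2g_{\bs c}=|Q_1|^2-P\,|Q_2|^2 .
\end{equation}
Moreover, $P(\bs c,T)<0$ whenever $\bs c$ is real, $g_{\bs c}>0$ on $\R$, and $\tau(\bs c)-2\mu(\bs c)<T<\tau(\bs c)$.
\end{lemma}

\begin{proof}
\emph{Definition of $P$.} Regard the roots as indeterminates. For $S\subset\{1,\ldots,2d\}$ with $|S|=d$, let $g_S=\prod_{k\in S}(x-\zeta_k)$ and
\[
u_S=\frac{g_S+g_{S^c}}2,\qquad v_S=\frac{g_S-g_{S^c}}{2\ii},\qquad
\tau_S=\frac1{2\ii}\Big(\sum_{k\in S}\zeta_k-\sum_{k\notin S}\zeta_k\Big).
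\]
Then $g_{\bs c}=u_S^2+v_S^2$. The Galois group of $\C(\zeta_1,\ldots,\zeta_{2d})$ over $\R(\bs c)$ is generated by the permutations of the roots and by the map $\ii\mapsto-\ii$ that fixes them. A permutation $\sigma$ sends the triple $(u_S,v_S,\tau_S)$ to the triple of $\sigma S$. The other generator sends it to the triple of $S^c$.

The $\tau_S$ are distinct and form one orbit. Consequently
\[
P(\bs c,T)=\prod_{|S|=d}(T-\tau_S)
\]
belongs to $\R[\bs c,T]$ and is their minimal polynomial over $\R(\bs c)$. An automorphism that fixes $\tau_S$ also fixes $u_S$ and $v_S$. Their coefficients therefore lie in $\R(\bs c)(\tau_S)$.

\emph{The sign of $P$.} Let $\bs c$ be real with $g_{\bs c}>0$ on $\R$, and let $S_0$ index the $d$ roots in the upper half-plane. Then $\tau_{S_0}=\tau(\bs c)$. Any other $S$ replaces at least one upper root by a lower root, so
\[
\Re\tau_S=\sum_{k\in S}\Im\zeta_k\le\tau(\bs c)-2\mu(\bs c).
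\]
The real monic polynomial $P(\bs c,T)/(T-\tau(\bs c))$ is thus positive for $T>\tau(\bs c)-2\mu(\bs c)$. This proves the sign assertion. In particular, $P<0$ on a nonempty open subset of $\R^{2d+1}$.

\emph{The identity.} Put $F=\R(\bs c,T)$, $K=F(x)$ and $E=K(\tau_S)$ for one fixed $S$. Consider the form
\[
\varphi(w)=w_1^2+w_2^2-g_{\bs c}\,(w_3^2+w_4^2)
\]
over $K$. It vanishes at $(u_S,v_S,1,0)\in E^4$. An isotropic form represents every element, so $\varphi$ represents $T-\tau_S$ over $E$. The norm of this element is $P$, and Lemma~\ref{lem:norm} shows that $P$ is a product of values of $\varphi$ over $K$.

The values of $\varphi$ are closed under multiplication, because $\varphi$ is the norm form of the quaternion algebra $(-1,g_{\bs c})_K$. Hence $P=|A|^2-g_{\bs c}|B|^2$ with $A,B\in K(\ii)$. We have $B\ne0$, since $P$ is negative on an open set. It follows that
\[
g_{\bs c}=|A/B|^2-P\,|1/B|^2 .
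\]
The form $w_1^2+w_2^2-P(w_3^2+w_4^2)$ is defined over $F$. By Lemma~\ref{lem:cp} it represents $g_{\bs c}$ over $F[x]$, and clearing denominators gives~\eqref{eq:universal}.

On the open set where $P<0$, both terms on the right of~\eqref{eq:universal} are nonnegative and their sum is $\mathcal O(x^{2d})$ as $x\to\infty$. The coefficients of $x^k$ in $Q_1,Q_2$ with $k>d$ vanish on this set, so they vanish identically.
\end{proof}

\subsection{Certificates with movable denominators}

For the rest of this section write $x=x_n$ and $\bs y=(x_1,\ldots,x_{n-1})$. Let $f>0$ on $[-1,1]^n$. We call an integer $e\ge0$ \emph{admissible} for $f$ if $\deg_xf\le2e$ and, for some $\kappa>0$,
\begin{equation}\label{eq:admissible}
f+\kappa(x^2-1)x^{2e}>0\qquad\text{for all }x\in\R,\ \bs y\in[-1,1]^{n-1}.
\end{equation}

Every sufficiently large $e$ is admissible. To see this, choose $\kappa,e_0$ with $|\partial_xf|\le\kappa x^{2e_0}$ for $|x|\ge1$ and $\bs y$ in the cube. For $e\ge e_0$, the mean value theorem gives~\eqref{eq:admissible} when $|x|\ge1$. For $|x|\le1$ we have $(1-x^2)x^{2e}\le1/(e+1)$, which suffices when $e$ is large.

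\begin{lemma}\label{lem:local}
Let $n\ge1$, let $f>0$ on $[-1,1]^n$, and let $e$ be admissible for $f$. For every finite set $\Sigma\subset\C^{n-1}$ there is $D\in\R[\bs y]$, with no zero in $\Sigma$, such that $D^2f$ has a certificate of length $3n+1$ and $x$-degree at most $e+1$.
\end{lemma}

\begin{proof}
We use induction on $n$. The polynomial $f/\kappa+(x^2-1)x^{2e}$ is monic of degree $2d=2e+2$ in $x$. Write it as $g_{\bs c(\bs y)}(x)$, and apply Lemma~\ref{lem:universal} with this $d$.

By~\eqref{eq:admissible} and compactness, $\mu(\bs c(\bs y))$ has a positive minimum on the cube. Approximate $\tau(\bs c(\bs y))-\mu(\bs c(\bs y))$ by a real polynomial $T(\bs y)$, with uniform error below that minimum. Then $P(\bs c(\bs y),T(\bs y))<0$ on the cube.

For constants $(\bs t,t')\in\R^{2d}\times\R$, define
\[
\gamma(\bs y)=-P(\bs c(\bs y)-\bs t,\,T(\bs y)+t'),\qquad
D_0(\bs y)=\Delta(\bs c(\bs y)-\bs t,\,T(\bs y)+t').
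\]
There is a nonempty open set of small $(\bs t,t')$ for which $\gamma>0$ on the cube and $t(x)=\sum_{k<2d}t_kx^k$ is positive on $[-1,1]$. For each $\bs y\in\Sigma$, the value $D_0(\bs y)$ is a nonzero polynomial in $(\bs t,t')$. We may therefore fix a point of this open set for which $D_0$ has no zero in $\Sigma$.

After this substitution, \eqref{eq:universal} reads
\[
D_0^2\,(g_{\bs c(\bs y)}(x)-t(x))=|Q_1|^2+\gamma\,|Q_2|^2 .
\]
There is $D'\in\R[\bs y]$ without zeros in $\Sigma$ such that $D'^2\gamma$ has a certificate of length $3n-2$ in the variables $\bs y$. If $n=1$, then $\gamma$ is a positive constant and $D'=1$ works. Otherwise apply the induction hypothesis to $\gamma$ and the projection of $\Sigma$ to $\C^{n-2}$.

Finally, write $t=\alpha^2+(1-x^2)\beta^2$ by Lemma~\ref{lem:ml}, and put $D=D_0D'$. Then
\[
\kappa^{-1}D^2f=(1-x^2)\,|D(x^e+\ii\beta)|^2+|D\alpha|^2+|D'Q_1|^2+(D'^2\gamma)\,|Q_2|^2 .
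\]
Multiplication by $|Q_2|^2$ does not change the length of a certificate. The right side thus has length $3+(3n-2)$ and $x$-degree at most $e+1$.
\end{proof}

\subsection{Removing the denominators}

\begin{proof}[Proof of Proposition~\ref{prop:completion}]
We prove (a) by induction on $n$, the case $n=0$ being trivial. Choose constants $\epsilon,M$ with $0<\epsilon<f<M$ on the cube, and put
\[
f_-=f-\epsilon,\qquad f_+=M-f .
\]
Call $D\in\R[\bs y]$ \emph{good} if both $D^2f_-$ and $D^2f_+$ have certificates of length $3n+1$. Multiplying two denominators from Lemma~\ref{lem:local}, we find a good $D$ that is nonzero on any prescribed finite subset of $\C^{n-1}$.

Choose good polynomials $D_1,\ldots,D_n$ successively. At each step pick one point on every irreducible component of the common complex zero set of the previous polynomials, and make the next polynomial nonzero at those points. The zero set starts as $\C^{n-1}$, and its dimension drops at each step until it is empty. By the Nullstellensatz, after taking real parts,
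\[
\sum_{i=1}^nb_iD_i^2=1\qquad\text{for some }b_i\in\R[\bs y].
\]
In particular, $N=\sum_iD_i^2$ is positive on the cube.

The $b_i$ may have either sign, so we modify this partition of unity. For $\eta>0$ and $w\in\R[\bs y]$, set
\[
\rho=1-w^2N,\qquad u_i=\eta+\frac{\rho b_i}{4\eta},\qquad v_i=\eta-\frac{\rho b_i}{4\eta},\qquad V=\sum_iv_i^2D_i^2 .
\]
Since $u_i^2-v_i^2=\rho b_i$, we have $\sum_i|w+\ii u_i|^2D_i^2=1+V$. Also $(1+V)f_-+Vf_+=f-\epsilon+(M-\epsilon)V$. Therefore
\begin{equation}\label{eq:glue}
f=\sum_{i=1}^n|w+\ii u_i|^2\,D_i^2f_-+\sum_{i=1}^nv_i^2\,D_i^2f_++\big[\epsilon-(M-\epsilon)V\big].
\end{equation}
First take $\eta$ small, and then let $w$ approximate $N^{-1/2}$ on the cube. This makes $V$ as small as we wish. The bracket in~\eqref{eq:glue} is then a positive polynomial in $n-1$ variables, so it has a certificate of length $s_{n-1}$. The total length is $2n(3n+1)+s_{n-1}=s_n$.

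For (b), take $f=1-\lambda^2h$, $\epsilon=1/2$ and $M=3/2$, so that $f_\pm=\frac12\pm\lambda^2h$. The polynomial $\frac12+\frac14(x^2-1)x^{2e}$ is positive on $\R$ and has degree $2e+2$. It dominates $\lambda^2|h|$ for all small $\lambda$, uniformly for $\bs y$ in the cube. Hence $e$ is admissible for both $f_\pm$, with $\kappa=1/4$. The certificates of $D_i^2f_\pm$ can then be taken of $x$-degree at most $e+1$. Every other factor in~\eqref{eq:glue}, and the certificate of the bracket, depends only on $\bs y$.
\end{proof}

\section{Ancilla-efficient eigenvalue transformation}\label{sec:algorithm}

\subsection{Quantum algorithm}

A \emph{unit column} $v=((j_i,q_i))_{i=1}^{\ell}$ is a certificate~\eqref{eq:certificate} for the constant polynomial $1$. Define $G_0=\iota$ and $G_j=(I-\Pi)U_j\iota$ for $j\ge1$. Then $G_j^\dagger G_j=\omega_j(\bs H)$. Since the $H_j$ are Hermitian and commute,
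\[
Y_v=\sum_{i=1}^{\ell}\ket i\otimes G_{j_i}\,q_i(\bs H)
\]
is an isometry. We say that a circuit $S$ \emph{prepares $v$} if it is supported on $\{0,1,\ldots,\ell\}$ and $SE_0=Y_v$ for all valid oracles.

\begin{proposition}\label{prop:prepare}
Let $s\ge s_n$ and $2^r\ge20s+7$. Every unit column of length $2s$ is prepared by a circuit with $r$ additional ancilla qubits.
\end{proposition}

\begin{proof}
Suppose first that all $q_i$ are constant. Evaluating the certificate at $(0,\ldots,0)$ and at $(1,\ldots,1)$ shows that $q_i=0$ whenever $j_i\ne0$. A single gate then prepares $v$.

Otherwise, let $k$ be the largest index such that some $q_i$ depends on $x_k$, and let $d\ge1$ be the largest degree of a $q_i$ in $x_k$. We use induction on $(k,d)$ in lexicographic order, with constant columns placed first. This order is well founded, and $r$ stays fixed throughout the induction.

Write
\[
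q_i=q_{i0}+x_kq_{i1}+x_k^2q_{i2},
\]
where $q_{i0}$ and $q_{i1}$ do not involve $x_k$. Divide the $6s$ polynomials $q_{i\nu}$ into six lists of $s$ polynomials. For each list $(p_1,\ldots,p_s)$ and all small $\lambda>0$, the polynomial $1-\lambda^2\sum_l|p_l|^2$ has a certificate of length $s$ that involves only $x_1,\ldots,x_k$ and has $x_k$-degree at most $d-1$. For $d\ge2$ this is Proposition~\ref{prop:completion}(b) in $k$ variables, with $e=d-2$. For $d=1$ the list does not involve $x_k$, and we use part (a) in $k-1$ variables.

Fix a sufficiently small $\lambda$ of the form
\[
\lambda=\sqrt{18}\,\sin\frac{\pi}{8t+2},\qquad t\in\mathbb N .
\]
Appending the certificates to the lists $((0,\lambda p_l))_{l\le s}$ gives six unit columns of length $2s$. They precede $v$ in the induction, so each is prepared by a circuit. Move these six circuits to disjoint supports, which take up $6(2s+1)$ levels. Let $o$ be one of their six starting levels. Define a circuit $C$ as follows, where we track its action on $E_o$.

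\begin{enumerate}
\item Spread $\ket o$ uniformly over the six starting levels, and apply the six circuits in turn. For each pair $(i,\nu)$, one level now carries $(\lambda/\sqrt6)\,\iota\,q_{i\nu}(\bs H)$. Call this level $(i,\nu)$.
\item On each level $(i,\nu)$, repeat the following $\nu$ times: apply $U_k$, and swap the component in the range of $I-\Pi$ with an unused level. The level $(i,\nu)$ now carries $(\lambda/\sqrt6)\,\iota\,H_k^\nu q_{i\nu}(\bs H)$.
\item For each $i$, apply to the levels $(i,0),(i,1),(i,2)$ a unitary with first row $(1,1,1)/\sqrt3$. The level $(i,0)$ now carries $(\lambda/\sqrt{18})\,\iota\,q_i(\bs H)$.
\item For each $i$ with $j_i\ne0$, apply $U_{j_i}$ on the level $(i,0)$, and swap the component in the range of $\Pi$ with an unused level.
\end{enumerate}

Step 2 takes $6s$ further levels, and step 4 takes at most $2s$. Thus $C$ is supported on at most $20s+6$ levels, and at least one level lies outside its support. The part of $CE_o$ on the levels $(i,0)$ is exactly $(\lambda/\sqrt{18})\,Y_v$, up to the names of the levels. Lemma~\ref{lem:clean}, followed by a relabeling, gives a circuit that prepares $v$.
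\end{proof}

\subsection{Complexity analysis}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $f\in\C[x_1,\ldots,x_n]$ satisfy $|f|<1$ on $[-1,1]^n$. Then $f$ is implemented, in the sense of Definition~\ref{def:problem}, by a circuit with at most $3\log_2n+9$ additional ancilla qubits.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:completion}(a), $1-|f|^2$ has a certificate of length $s_n$. Put the entry $(0,f)$ in front of it, and pad with zeros to obtain a unit column of length $2s_n$. Proposition~\ref{prop:prepare} gives a circuit $S$ with $E_1^\dagger SE_0=f(\bs H)$. Following $S$ by the exchange of levels $0$ and $1$ implements $f$. Since $s_n\le9n^3$, we have $20s_n+7\le187n^3$, and $\lceil\log_2(187n^3)\rceil\le3\log_2n+9$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
If a circuit of Definition~\ref{def:circuit} implements $\lambda x_1\cdots x_n$ for some $\lambda\ne0$, then
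\[
r+a\ge\log_2(n+2)-1 .
\]
The same holds in the unitary model, with $a=0$, for $\lambda\cos\theta_1\cdots\cos\theta_n$.
\end{theorem}

\begin{proof}
Take $m=1$. Let $U_j$ act on one block-encoding qubit as the plane rotation through $\theta_j$, so that $H_j=\cos\theta_j$. In the unitary model take $Z_j=\ee^{\ii\theta_j}$. The entries of the circuit are trigonometric polynomials. Its first column has norm one, so
\begin{equation}\label{eq:lower}
1-|\lambda|^2\prod_{j=1}^n\cos^2\theta_j=\sum_{i=1}^Mu_i(\bs\theta)^2,\qquad M=2(2^{r+a}-1),
\end{equation}
with real trigonometric polynomials $u_i$. It suffices to show that $M\ge n$. Note that $|\lambda|\le1$.

If $|\lambda|=1$, every $u_i$ vanishes at $\bs\theta=0$. The Hessian of the right side at that point has rank at most $M$. The Hessian of the left side is $2I_n$, so $M\ge n$.

Suppose that $|\lambda|<1$ and $M<n$. Identity~\eqref{eq:lower} extends to complex $\bs\theta$. The set
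\[
\mathcal B=\Big\{\bs\beta\in\R^n:\ |\lambda|\prod_j\cosh\beta_j=1\Big\}
\]
is compact and symmetric, and it meets each ray from the origin once. Radial projection is therefore an odd homeomorphism from $\mathcal B$ to $S^{n-1}$. The map $\bs\beta\mapsto(\Im u_i(\ii\bs\beta))_{i\le M}$ is odd, because $u_i(-\ii\bs\beta)=\overline{u_i(\ii\bs\beta)}$. By the Borsuk--Ulam theorem it vanishes at some $\bs\beta\in\mathcal B$.

At $\bs\theta=\ii\bs\beta$, the $u_i$ are then real and their squares sum to zero. They all vanish, and so does the gradient of the right side of~\eqref{eq:lower}. But $1-|\lambda|^2\prod_j\cosh^2(t\beta_j)$ has negative derivative at $t=1$. This is a contradiction.
\end{proof}

A standard parameter count shows that small workspace forces many queries.

\begin{proposition}\label{prop:count}
In either model, let $\mathcal V$ be a space of target polynomials of complex dimension $N$. Outside a null set of $f\in\mathcal V$, every circuit that implements $f$ with $Q$ queries satisfies $(Q+1)4^{r+a}\ge2N$.
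\end{proposition}

\begin{proof}
Choose $N$ scalar inputs such that evaluation at them identifies $\mathcal V$ with $\C^N$. For given $r$ and $Q$ there are finitely many sequences of queries. For each sequence, the $N$ output amplitudes are a smooth function of the $Q+1$ gates. These gates range over a manifold of real dimension $(Q+1)4^{r+a}$. If this is less than $2N$, the image is a null set.
\end{proof}

\section{Application to commuting unitaries}\label{sec:unitary}

\subsection{Ancilla-efficient algorithm}

\begin{theorem}\label{thm:unitary}
In the unitary model, every trigonometric polynomial in $n$ variables with $|f|<1$ on the torus is implemented with at most $3\log_2n+13$ ancilla qubits. Some such polynomials require at least $\log_2(n+2)-1$.
\end{theorem}

\begin{proof}
The $2n$ matrices $(Z_j+Z_j^\dagger)/2$ and $(Z_j-Z_j^\dagger)/(2\ii)$ are Hermitian and commute. Each is an average of two unitaries, so it has a $(1,1,0)$-block-encoding made from queries to $Z_j^{\pm1}$.

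Choose a polynomial $F$ with $F(\cos\theta_1,\sin\theta_1,\ldots,\cos\theta_n,\sin\theta_n)=f(\bs\theta)$, and let
\[
\chi=\prod_{j=1}^n\big(1-(x_{2j-1}^2+x_{2j}^2-1)^2\big).
\]
On $[-1,1]^{2n}$ we have $0\le\chi\le1$, with $\chi=1$ exactly on the torus. By compactness, $|F\chi^t|<1$ on the whole cube for large $t$. Apply Theorem~\ref{thm:upper} to $F\chi^t$. This implements $f(\bs Z)$ with at most $3\log_2(2n)+10$ ancilla qubits in total. The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Query-efficient algorithm}

For fixed $n$ we can afford exponentially many squares, and this lets us control the degree in all variables at once. Let $\mathcal T_D$ be the space of trigonometric polynomials with frequencies in $[-D,D]^n$, equipped with the supremum norm.

For $\bs k\in\mathbb Z^n$, let $\mathcal F_{D,\bs k}$ multiply the Fourier coefficient at frequency $\bs\xi$ by
\[
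\prod_j\max\{0,\,1-|\xi_j/D-k_j|\}.
\]
These operators sum to the identity. Each is convolution with a modulated Fej\'er kernel, so it has norm at most one.

\begin{lemma}\label{lem:fixed}
Put $c_n=108^{-n}/2$, and let $D\ge1$. If $h\in\mathcal T_{2D}$ is real and $\|h\|\le c_n$, then $1-h$ is a sum of $3^n$ squares of real elements of $\mathcal T_D$.
\end{lemma}

\begin{proof}
First let $n=1$, and let $g\in\mathcal T_{2D}$ be real. The function $g_+=\ee^{-\ii D\theta}(\mathcal F_{D,1}+\mathcal F_{D,2})g$ lies in $\mathcal T_D$, has norm at most $2\|g\|$, and satisfies
\[
g=\mathcal F_{D,0}\,g+2\cos(D\theta)\Re g_+-2\sin(D\theta)\Im g_+ .
\]
Put $(e_1,e_2,e_3)=(1,\cos D\theta,\sin D\theta)/\sqrt2$. Then $\sum_ie_i^2=1$ and $g=\sum_ie_i\,\mathcal L_ig$, for real linear maps $\mathcal L_i:\mathcal T_{2D}\to\mathcal T_D$ of norm at most $6$. Applying this in each of $n$ variables gives the same two identities, with $3^n$ terms and norms at most $6^n$.

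For $q_i=e_i+\frac12\mathcal L_ig$, the equation $\sum_iq_i^2=1-h$ is equivalent to
\[
g=-h-\frac14\sum_i(\mathcal L_ig)^2 .
\]
The right side maps the real ball of radius $108^{-n}$ in $\mathcal T_{2D}$ into itself, with Lipschitz constant at most $1/2$. It therefore has a fixed point.
\end{proof}

\begin{theorem}\label{thm:efficient}
Fix $n\ge1$ and $\eta,\delta\in(0,1)$. In the unitary model, every $f\in\mathcal T_d$ with $\|f\|\le1-\delta$ is implemented with $\mathcal O_n(1/\eta)$ ancilla qubits and $\mathcal O_{n,\eta,\delta}(d^{n+\eta})$ queries. For any fixed number of ancilla qubits, almost every such $f$ requires $\Omega(d^n)$ queries.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:count}. For the upper bound, put $s=3^n+2$, fix an integer $b\ge2$, and let $J=4b+1$. We use $s(s+1)J^n+1$ levels.

Consider vectors $v=(q_1,\ldots,q_s)\in\mathcal T_D^s$ with $\sum_i|q_i|^2=1$. As before, preparing $v$ means mapping $E_0$ to $Y_v=\sum_i\ket i\otimes q_i(\bs Z)$ by a circuit supported on $s+1$ levels. Let $Q(D)$ be the worst-case number of queries needed. We work on a joint eigenvector, so that $Z_j=\ee^{\ii\theta_j}$.

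\emph{Splitting the degree.} Let $v\in\mathcal T_{bL}^s$, and define
\[
G_{i,\bs l}(\bs\theta)=\ee^{-\ii L\bs l\cdot\bs\theta}(\mathcal F_{L,\bs l}\,q_i)(\bs\theta),\qquad
G_i(\bs\phi,\bs\theta)=\sum_{\bs l\in[-b,b]^n}\ee^{\ii\bs l\cdot\bs\phi}G_{i,\bs l}(\bs\theta).
\]
Then $G_i(\bs\phi,\cdot)\in\mathcal T_{L-1}$ and $G_i(L\bs\theta,\bs\theta)=q_i(\bs\theta)$. Let $K_L\ge0$ be the Fej\'er kernel of $\mathcal F_{L,0}$, with mean one. Checking on monomials gives
\[
G_i(\bs\phi,\bs\theta)=L^{-n}\sum_{\bs\theta':\ L\bs\theta'\equiv\bs\phi\ (\mathrm{mod}\ 2\pi)}K_L(\bs\theta-\bs\theta')\,q_i(\bs\theta').
\]
The weights are nonnegative and sum to one, so $|G_i|\le1$.

Fix an integer $t=t(n)\ge1$ with $\sin(\pi/(8t+2))\le\sqrt{c_n/(2^ns)}$, and define $\lambda$ by
\[
\frac{\lambda}{\sqrt s}\Big(\frac{2b+1}{J}\Big)^{n/2}=\sin\frac{\pi}{8t+2}.
\]
Then $\lambda^2\le c_n$. By Lemma~\ref{lem:fixed}, each $\lambda G_i(\bs\phi,\cdot)$ is the first entry of a unit vector in $\mathcal T_L^s$. We can therefore multiply the content of one level by this function, using $Q(L)$ queries and $s$ unused levels. When $L=1$ the function is constant, and no query is needed.

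\emph{The circuit.} Use levels $(i,\bs k)$, where $1\le i\le s$ and $\bs k\in[-2b,2b]^n$ is read modulo $J$.
\begin{enumerate}
\item Create the amplitude $(sJ^n)^{-1/2}\ee^{-\ii L\bs k\cdot\bs\theta}$ on each level $(i,\bs k)$.
\item For each $i$, apply cyclic convolution in $\bs k$ with the sequence $(\lambda G_{i,\bs l}(\bs\theta))_{\bs l}$. In the Fourier basis this is diagonal, with entries $\lambda G_i(\bs\phi,\bs\theta)$ for $\bs\phi\in(2\pi/J)\mathbb Z_J^n$. It is therefore carried out by $sJ^n$ of the multiplications above.
\item Multiply the level $(i,\bs k)$ by $\ee^{\ii L\bs k\cdot\bs\theta}$. Then apply a gate that takes the uniform superposition over $\bs k\in[-b,b]^n$ to $\bs k=0$.
\end{enumerate}
For $\bs k\in[-b,b]^n$ the convolution does not wrap around, so it multiplies the amplitude by $\lambda G_i(L\bs\theta,\bs\theta)=\lambda q_i(\bs\theta)$. At the end, the levels $(i,0)$ carry $\sin(\pi/(8t+2))\,Y_v$. Steps 1 and 3 use $\mathcal O_{n,b}(L)$ queries.

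Lemma~\ref{lem:clean} now gives $Q(b)=\mathcal O_{n,b}(1)$ and
\[
Q(bL)\le K b^n\,Q(L)+\mathcal O_{n,b}(L),\qquad K=(8t+2)\,s\,5^n .
\]
The constant $K$ does not depend on $b$. Taking $b=\lceil K^{1/\eta}\rceil$ yields $Q(D)=\mathcal O_{n,\eta}(D^{n+\eta})$ with $\mathcal O_n(1/\eta)$ qubits.

\emph{Completing $f$.} Choose a real polynomial $\rho$, depending only on $n$ and $\delta$, such that
\[
|1-\delta/2-u-\rho(u)^2|\le c_n\delta/2\qquad\text{for }0\le u\le1-\delta .
\]
Then $1-|f|^2-\rho(|f|^2)^2=\frac\delta2(1-h)$, where $\|h\|\le c_n$ and $h$ has degree $\mathcal O_{n,\delta}(d)$. By Lemma~\ref{lem:fixed}, $f$ is the first entry of a unit vector of length $s$ and degree $\mathcal O_{n,\delta}(d)$. Preparing this vector and exchanging levels $0$ and $1$ implements $f$.
\end{proof}

\end{document}
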